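# Completeness and Undecidability for Sentential Logics with Identity via Martin-Löf Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intuitionistic non-Fregean logic ISCI is motivated by a proof interpretation, on which $\phi\equiv\psi$ says that $\phi$ and $\psi$ have the same class of proofs. We ask which logic this interpretation yields in Martin-Löf type theory, with formulas read as types of a universe and $\equiv$ as identity of types (assumed small when equations are nested). For the connectives $\bot,\supset,\wedge,\equiv$ we prove that intensional type theory validates exactly ISCI. With function extensionality it validates a stronger decidable logic, which we axiomatize. With univalence its logic is undecidable. If disjunction is added and read as the sum type, then ISCI is incomplete, and every consistent extension of univalent type theory has an undecidable logic. If formulas are read in an impredicative sort of propositions, the intensional theory validates exactly ISCI, disjunction included. As usual, our models of universes use inaccessible cardinals.

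## 1 Introduction

Non-Fregean logic separates two claims about a pair of sentences: that they have the same truth value, and that they denote the same thing. Suszko expressed the second claim by a connective $\equiv$, whose basic classical logic is SCI [3]. The intuitionistic counterpart, ISCI, is due to Łukowski [15]. Chlebowski and Leszczyńska-Jasion [6] explained it by extending the Brouwer–Heyting–Kolmogorov (BHK) interpretation. Decision procedures were given by Galmiche, Gawek and Méry [12] and by Tomczyk and Leszczyńska-Jasion [22], whose paper is our starting point.

The completeness theorems in these works concern model-theoretic semantics. They do not tell us whether the axioms exhaust the proof interpretation that motivates them. Martin-Löf type theory is the standard formalization of the BHK interpretation, and it comes with a notion of identity between classes of proofs. We can therefore ask which sentential laws of identity it proves, just as de Jongh [7] asked which propositional laws hold in Heyting arithmetic.

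For the language with $\bot,\supset,\wedge,\equiv$, which contains that of [22], we obtain the following answers. Here TT is intensional type theory in which the identity types of the first universe are small.

| Type theory | Its logic of identity |
|---|---|
| TT | exactly ISCI |
| TT with double negation elimination | exactly SCI |
| TT with function extensionality | exactly ISCI with one new scheme; decidable |
| TT with univalence | undecidable |

These are Theorems 1 and 3. Theorem 2 covers disjunction in a sort of propositions. Theorem 4 shows that, when disjunction is the sum type, no consistent strengthening of the univalent theory restores decidability.

Inhabitation in type theory is undecidable in general, but the known proof uses dependent products and equations between elements [5], and our formulas contain neither. Isomorphism of types built from products and function spaces is decidable when there are no hypotheses [20]; for sums see [10]. Undecidability under equational hypotheses has an algebraic precedent in Marché's theorem on commutative semirings [16].

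Our countermodel combines three known devices: Aczel's encoding of functions [1], types carrying tags [4], and the distinction between possible and actual elements [21, 18]. The new step is to make the tags realize an arbitrary finite intuitionistic pattern of identities.

The metatheory is ZFC with infinitely many inaccessible cardinals. Theorem 4 does not use these cardinals.

## 2 Sentential logics with identity and their proof interpretation

### 2.1 Language

The language $\mathcal L$ is given by
$$\phi::=p\mid\bot\mid\phi\supset\phi\mid\phi\wedge\phi\mid\phi\equiv\phi ,$$
and $\mathcal L^\vee$ also has $\vee$. We put $\neg\phi=\phi\supset\bot$ and $\top=\neg\bot$. A formula $\phi\equiv\psi$ is an *equation* with *sides* $\phi$ and $\psi$. A formula is *flat* if $\equiv$ does not occur in a side of any of its equations.

In either language, ISCI consists of intuitionistic logic, with modus ponens, and the schemes

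- $(\equiv_1)$ $\ \phi\equiv\phi$,
- $(\equiv_2)$ $\ (\phi\equiv\psi)\supset(\phi\supset\psi)$,
- $(\equiv_3)$ $\ ((\phi\equiv\phi')\wedge(\psi\equiv\psi'))\supset((\phi\otimes\psi)\equiv(\phi'\otimes\psi'))$, for each binary connective $\otimes$.

SCI results from adding $\neg\neg\phi\supset\phi$. The logics $\mathrm{ISCI}^\xi$ and $\mathrm{SCI}^\xi$ have the further scheme

- $(\xi)$ $\ (\phi\supset(\psi\equiv\chi))\supset((\phi\otimes\psi)\equiv(\phi\otimes\chi))$, for $\otimes\in\{\supset,\wedge\}$.

### 2.2 Type-theoretic semantics

MLTT is the intensional theory of [23, Appendix A.2]. It has $\Pi,\Sigma,+,\mathbf 0,\mathbf 1,\mathbb N$, identity types, and cumulative universes $U=U_0,U_1,\dots$.

For $A,B:U$, the type $A=_UB$ lies in $U_1$. To interpret nested equations we need a copy of it in $U$. So let TT be MLTT with two constants: an operation $\doteq\;:U\to U\to U$ and a proof of
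$$\textstyle\prod_{A,B:U}\ (A\doteq B)\simeq(A=_UB).$$

**Definition 1.** Each formula $\phi$ determines a type $\phi^*:U$ as follows.

| Formula | Type of its proofs |
|---|---|
| $p$ | a variable $p:U$ |
| $\bot$ | $\mathbf 0$ |
| $\phi\supset\psi$ | $\phi^*\to\psi^*$ |
| $\phi\wedge\psi$ | $\phi^*\times\psi^*$ |
| $\phi\vee\psi$ | $\phi^*+\psi^*$ |
| $\phi\equiv\psi$ | $\phi^*\doteq\psi^*$ |

For an extension $T$ of TT, we write $T\vdash\phi$ if $\phi^*$ has a term in the context of the variables of $\phi$.

As usual, $\to$ and $\times$ are $\Pi$ and $\Sigma$ over constant families. We omit the star when no confusion arises. We consider three additional principles:

- FE is function extensionality, in all universes.
- DN is $\prod_{A:U}\neg\neg A\to A$.
- UA is univalence, in all universes. It implies FE [23, §4.9].

Under UA the two constants of TT are definable, with $A\doteq B$ taken to be $A\simeq B$.

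## 3 Correctness and local axioms

We shall match logics with type theories according to Table 1, whose last column is explained below.

**Table 1.**

| Logic $L$ | Theory $T$ | Propositional test |
|---|---|---|
| ISCI | TT | $Ax(\phi)$ entails $\phi$ intuitionistically |
| $\mathrm{ISCI}^\xi$ | TT + FE | $Ax^\xi(\phi)$ entails $\phi$ intuitionistically |
| SCI | TT + DN | $Ax(\phi)$ entails $\phi$ classically |
| $\mathrm{SCI}^\xi$ | TT + FE + DN | $Ax^\xi(\phi)$ entails $\phi$ classically |

**Fact 1.** In each row, $L\vdash\phi$ implies $T\vdash\phi$.

*Proof.* The intuitionistic axioms have their usual terms, and DN proves the classical axiom. The schemes $(\equiv_1)$ and $(\equiv_2)$ follow by reflexivity and transport. For $(\equiv_3)$, apply the function $\lambda A\,B.\,A\otimes B$ to the two given identities.

For $(\xi)$, assume $A\to(B=C)$. By FE the constant families $\lambda x.B$ and $\lambda x.C$ are identical in $A\to U$. Now apply $\lambda F.\prod_{x:A}Fx$ or $\lambda F.\sum_{x:A}Fx$. ∎

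The propositional test is a version of Ackermann's elimination of equality [2].

**Definition 2 (local axioms).** Let $\Theta$ be the set of all subformulas of sides of equations occurring in $\phi$. The finite set $Ax(\phi)$ consists of the following formulas, whenever the sides of the displayed equations belong to $\Theta$:

- (A1) $\alpha\equiv\alpha$;
- (A2) $(\alpha\equiv\beta)\supset((\alpha\equiv\gamma)\supset(\beta\equiv\gamma))$;
- (A3) $(\alpha\equiv\beta)\supset(\alpha\supset\beta)$;
- (A4) $((\alpha\equiv\alpha')\wedge(\beta\equiv\beta'))\supset((\alpha\otimes\beta)\equiv(\alpha'\otimes\beta'))$.

The set $Ax^\xi(\phi)$ also contains, for $\otimes\in\{\supset,\wedge\}$,

- (A5) $((\alpha\equiv\alpha')\wedge(\alpha\supset(\beta\equiv\beta')))\supset((\alpha\otimes\beta)\equiv(\alpha'\otimes\beta'))$.

In the propositional test, equations are treated as unanalysed atoms.

**Fact 2.** In each row, if $\phi$ passes the test, then $L\vdash\phi$.

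*Proof.* It suffices to derive the local axioms. From $\alpha\equiv\beta$ and $\gamma\equiv\gamma$ we get $(\alpha\equiv\gamma)\equiv(\beta\equiv\gamma)$, so $(\equiv_2)$ yields (A2). Symmetry and transitivity follow. For (A5), pass from $\alpha\otimes\beta$ to $\alpha\otimes\beta'$ by $(\xi)$, and then to $\alpha'\otimes\beta'$ by $(\equiv_3)$. The others are axioms of ISCI. ∎

## 4 Countermodel, completeness, decidability

It remains to turn a failure of the test into a model of the whole type theory. There are three obstacles.

1. Types that are assumed identical must have the same elements, even when different connectives produced them. We arrange that $\emptyset$ is the only possible proof of any formula.
2. Equivalent formulas must not be identified needlessly. We therefore attach a label to each type.
3. Without FE, the label of $A\to B$ must depend on $B$ even if $A$ has no proofs. We give every type some *possible* elements, at which families can be evaluated. Only the *actual* elements count as proofs.

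### 4.1 Countermodel

Fix $\phi\in\mathcal L$ and its set $\Theta$, coded as a finite set of numbers. In this subsection we reason in the intuitionistic set theory IZF, with as many *set universes* $\mathcal V_0\in\mathcal V_1\in\cdots$ as a given derivation needs. A set universe is transitive, contains $\omega$, and is closed under pairs, unions and power sets. It also contains the range of every function from one of its members into it.

A *truth value* is a subset of $\{\emptyset\}$, and it *holds* if it contains $\emptyset$. A *subsingleton* is a set any two of whose elements are equal. A subsingleton included in $\mathcal V_i$ belongs to $\mathcal V_i$, since it is the range of a function on a truth value.

Suppose that truth values are assigned to the variables of $\phi$ and to the equations between members of $\Theta$. Extend the assignment propositionally and call it $v$. We treat two cases together:

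- in the *intensional case* we assume that $Ax(\phi)$ holds;
- in the *extensional case* we assume that $Ax^\xi(\phi)$ holds.

Write $\alpha\sim\beta$ if $v(\alpha\equiv\beta)$ holds. This is an equivalence relation on $\Theta$. Let $[\alpha]$ be the class of $\alpha$, with $[\alpha]=\emptyset$ for $\alpha\notin\Theta$. For $l,m\subseteq\Theta$ put
$$L_\otimes(l,m)=\{\chi\in\Theta:\ \chi\sim\alpha\otimes\beta\text{ for some }\alpha\otimes\beta\in\Theta\text{ with }\alpha\in l,\ \beta\in m\}.$$

**Definition 3.** In the intensional case, let
$$\overline X=\{\textstyle\bigcup S:\ S\subseteq X\text{ is a subsingleton}\}.$$
In the extensional case, let $\overline X=X$. A set $X$ is *closed* if $\overline X=X$.

Classically, the first operation merely adds $\emptyset$. Constructively it is a form of flabbiness (compare [9]), which will let us eliminate an identity without deciding it.

**Fact 3.** The set $\overline X$ is closed and includes $X$. In the intensional case, $\overline X=\{\emptyset\}$ for every truth value $X$.

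*Proof.* In the intensional case, $y\in\overline X$ is equivalent to the implication "if $y$ has an element, then $y\in X$". Indeed, if $y=\bigcup S$ has an element, then $S=\{y\}$. Conversely, the implication gives $y=\bigcup(\{y\}\cap X)$. All the claims follow from this description. The extensional case is trivial. ∎

**Definition 4.** A *code* is a singleton $\ulcorner A,A^\circ,l\urcorner=\{(A,A^\circ,l)\}$, where $A$ is closed, $A^\circ\subseteq A$ and $l\subseteq\Theta$. In the extensional case we require $A^\circ=A$. Let $C_i$ be the set of codes with $A\in\mathcal V_i$.

For any set $c$, taking unions over the triples $(A,A^\circ,l)\in c$, put
$$El(c)=\overline{\textstyle\bigcup A},\qquad El^\circ(c)=\textstyle\bigcup A^\circ,\qquad \ell(c)=\Theta\cap\bigcup l .$$
These are the *possible elements*, the *actual elements* and the *label* of $c$.

On a code these operations return its three components. If $c\in\overline{C_i}$, then $c$ is a subsingleton, so $El(c)$ is a closed member of $\mathcal V_i$ that includes $El^\circ(c)$.

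Functions, application and pairs are represented by
$$\lambda f=\{(x,z):z\in f(x)\},\qquad g\cdot x=\{z:(x,z)\in g\},\qquad \langle x,y\rangle=(\{0\}\times x)\cup(\{1\}\times y).$$
Thus $(\lambda f)\cdot x=f(x)$ on the domain of $f$. Both $\langle\emptyset,\emptyset\rangle$ and the representation of any function with constant value $\emptyset$ are equal to $\emptyset$.

For $x\subseteq\omega\times\{0,1\}$ put
$$\mathsf{zero}=\{(0,0)\},\qquad \mathsf{succ}(x)=\{(0,1)\}\cup\{(k+1,j):(k,j)\in x\}.$$
Let $N$ be the least closed subset of $\mathcal P(\omega\times\{0,1\})$ that contains $\mathsf{zero}$ and is stable under $\mathsf{succ}$. Let $N^\circ$ consist of the finite iterates of $\mathsf{succ}$ on $\mathsf{zero}$.

Table 2 assigns a code to each type former. In it $a,a'\in\overline{C_i}$, $\ b:El(a)\to\overline{C_i}$, and
$$m=\{\beta\in\Theta:\beta\in\ell(b(x))\text{ for all }x\in El(a)\}.$$

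**Table 2.**

| Type | Possible elements | Actual elements | Label |
|---|---|---|---|
| $\Pi(a,b)$ | all $\lambda f$ with $f\in\prod_{x\in El(a)}El(b(x))$ | those with $f(x)$ actual for all actual $x$ | $L_\supset(\ell(a),m)$ |
| $\Sigma(a,b)$ | all $\langle x,y\rangle$ with $x\in El(a)$, $y\in El(b(x))$ | those with $x,y$ actual | $L_\wedge(\ell(a),m)$ |
| $x=_ay$ | $\overline{\{\emptyset:x=y\}}$ | $\{\emptyset:x=y\}$ | $L_\equiv(\ell(x),\ell(y))$ |
| $\mathbf 0$ | $\overline\emptyset$ | none | $[\bot]$ |
| $\mathbf 1$ | $\{\emptyset\}$ | $\{\emptyset\}$ | $\emptyset$ |
| $a+a'$ | $\overline{(\{0\}\times El(a))\cup(\{1\}\times El(a'))}$ | $(0,x)$ and $(1,y)$ with $x,y$ actual | $\emptyset$ |
| $\mathbb N$ | $N$ | $N^\circ$ | $\emptyset$ |
| $U_i$ | $\overline{C_i}$ | $C_i$ | $\emptyset$ |

An environment for a context is *possible* if it gives each variable a possible element of its type. It is *actual* if all these elements are actual.

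**Lemma 1.** Table 2 extends to an interpretation of TT with the following properties.

- If $\Gamma\vdash t:A$, then $[\![t]\!]\gamma\in El([\![A]\!]\gamma)$ for possible $\gamma$, and $[\![t]\!]\gamma\in El^\circ([\![A]\!]\gamma)$ for actual $\gamma$.
- Judgmentally equal terms agree on all possible environments.

In the extensional case the interpretation validates FE. If the ambient set theory is ZFC, it validates DN in both cases.

*Proof.* As for the ordinary set model [1], terms are interpreted by recursion, and the claims are proved by induction on derivations. Each clause depends only on the values of its constituents, so substitution is respected. The structural rules are immediate.

*Formation.* The sets in Table 2 lie in the required set universes, and $C_i\subseteq C_{i+1}$ gives cumulativity. Closedness needs an argument only for $\Pi$ and $\Sigma$ in the intensional case.

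Let $S$ be a subsingleton of possible elements of $\Pi(a,b)$. For $x\in El(a)$, the set $f(x)=\bigcup\{g\cdot x:g\in S\}$ belongs to the closed set $El(b(x))$. Moreover $\bigcup S=\lambda f$.

Let $S$ be a subsingleton of possible elements of $\Sigma(a,b)$. Then $\bigcup S=\langle x^*,y^*\rangle$, where $x^*$ and $y^*$ are the unions of the first and of the second components. We have $x^*\in El(a)$. If $\langle x,y\rangle\in S$, then $x=x^*$, so the second components form a subsingleton included in $El(b(x^*))$. Hence $y^*\in El(b(x^*))$.

*Constructors.* Abstraction ranges over all possible elements of the domain. Pairs, injections, zero and successor are as above. Reflexivity and the element of $\mathbf 1$ denote $\emptyset$.

*Eliminators.* For $\Pi$, $\Sigma$ and $\mathbf 1$, every possible element has constructor form. The usual definitions therefore apply, and the computation rules hold, including $\eta$ for functions.

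The eliminator of $\mathbf 0$ returns $\bigcup\emptyset$. The remaining ones are
$$\begin{aligned}
J(d,x,y,e)&=\textstyle\bigcup\{d(x):x=y\},\\
\mathsf{case}(f,g,z)&=\textstyle\bigcup\big(\{f(x):z=(0,x)\}\cup\{g(y):z=(1,y)\}\big),\\
\mathsf{rec}(z)&=\textstyle\bigcup\big(\{d_0:z=\mathsf{zero}\}\cup\{d_1(x,\mathsf{rec}(x)):x\in N,\ z=\mathsf{succ}(x)\}\big).
\end{aligned}$$
In the first line $x$ and $y$ are fixed. In the last, $d_0$ and $d_1$ are the base and the step of the recursion.

The last line is a recursion on the predecessor relation of $N$, so we check that all elements of $N$ are accessible. The element $\mathsf{zero}$ has no predecessor, and the only predecessor of $\mathsf{succ}(x)$ is $x$. Let $S$ be a subsingleton of accessible elements. If $\bigcup S$ has a predecessor, then $\bigcup S$ has an element, so $\bigcup S\in S$ and the predecessor is accessible. Minimality of $N$ gives the claim.

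Constructors are injective and have disjoint ranges. Each union above is therefore taken over a subsingleton of possible elements of the target type. In the intensional case the union is a possible element by closedness. In the extensional case the argument always has constructor form, so the subsingleton is a singleton.

The computation rules hold by definition. Actual arguments have constructor form with actual components, so they give actual results. For $\mathbb N$ this uses ordinary induction on $N^\circ$.

*Constants and axioms.* Every identity code belongs to $C_0$. We may thus interpret $a\doteq b$ by the code of $a=_Ub$, and the second constant of TT by the identity equivalence.

In the extensional case all possible elements are actual. Pointwise identical functions are then equal, and $\emptyset$ realizes FE.

In ZFC, interpret DN at $a$ by the constant function whose value is a chosen element of $El^\circ(a)$, or $\emptyset$ if there is none. If there is none, then $\neg a$ has an actual element and $\neg\neg a$ does not, so the condition on actual elements is vacuous. The value $\emptyset$ is then a possible element in the intensional case, while in the extensional case the domain is empty. ∎

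Let $\gamma$ be the actual environment $\gamma(p)=\ulcorner\overline{v(p)},v(p),[p]\urcorner$.

**Lemma 2.** For each subformula $\psi$ of $\phi$ there is a label $l$ such that
$$[\![\psi]\!]\gamma=\ulcorner\overline{v(\psi)},v(\psi),l\urcorner .$$
If $\psi\in\Theta$, then $l=[\psi]$.

*Proof.* We use induction on $\psi$. Variables and $\bot$ are covered by the definitions.

Let $\psi=\alpha\otimes\beta$ with $\otimes\in\{\supset,\wedge\}$. All the functions and pairs involved are represented by $\emptyset$. Table 2 and Fact 3 thus give the first two components.

If $\psi\in\Theta$, its label is $L_\otimes([\alpha],m)$. In the intensional case $\overline{v(\alpha)}=\{\emptyset\}$, so $m=[\beta]$. In the extensional case
$$m=\{\beta'\in\Theta:\text{if }v(\alpha)\text{ holds, then }\beta'\sim\beta\}.$$
In both cases $\beta\in m$, so the label includes $[\psi]$. The reverse inclusion follows from (A4) in the first case and from (A5) in the second.

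Let $\psi$ be $\alpha\equiv\beta$. Then $\alpha,\beta\in\Theta$. By the induction hypothesis, their codes are equal iff $v(\alpha)=v(\beta)$ and $[\alpha]=[\beta]$. By (A1)–(A3), this is equivalent to $\alpha\sim\beta$. So the set of actual elements is $v(\psi)$, and the set of possible elements is its closure. If $\psi\in\Theta$, the label is $L_\equiv([\alpha],[\beta])$, which equals $[\psi]$ by (A4). ∎

### 4.2 Completeness

We return to the classical metatheory. For a finite Heyting algebra $H$, the Heyting-valued universe $V^{(H)}$ satisfies IZF, and each element of $H$ is represented there by a truth value [13].

If $\kappa$ is inaccessible, the names of rank below $\kappa$ form a set universe in $V^{(H)}$. The standard names for $\omega$, pairs, unions and power sets stay below $\kappa$. For the range of a function, note that $H$ is finite, so finitely many names suffice to witness the value at each name in the domain. Fewer than $\kappa$ names are thus needed altogether.

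**Theorem 1.** Let $\phi\in\mathcal L$. In each row of Table 1 the following are equivalent:

1. $L\vdash\phi$;
2. $T\vdash\phi$;
3. $\phi$ passes the propositional test.

In particular, the formulas of $\mathcal L$ provable in TT are exactly the theorems of ISCI, and all four logics are decidable.

*Proof.* By Facts 1 and 2, only the step from 2 to 3 remains.

Suppose that an intuitionistic test fails. Take a finite rooted Kripke model whose root forces the local axioms but not $\phi$. Let $H$ be its algebra of upward closed sets. In $V^{(H)}$ we obtain an assignment $v$ under which the local axioms have value $1$, while "$v(\phi)$ holds" does not.

Carry out Section 4.1 in $V^{(H)}$, using the extensional case if $T$ contains FE. If $T\vdash\phi$, then Lemma 1 gives an actual element of $[\![\phi]\!]\gamma$. By Lemma 2, "$v(\phi)$ holds" has value $1$, a contradiction.

For the classical rows, apply the same argument in ZFC to a two-valued assignment. ∎

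**Corollary 1.** Read the equations of a flat $\phi\in\mathcal L$ as identity types of $U$. The resulting type is inhabited in MLTT iff $\mathrm{ISCI}\vdash\phi$. It is inhabited in MLTT + FE iff $\mathrm{ISCI}^\xi\vdash\phi$.

*Proof.* In TT this type is logically equivalent to $\phi^*$, which gives one direction. For the other, $\Theta$ contains no equations, so the local axioms are flat. They follow from the usual properties of identity types, as in Fact 1, without using $\doteq$. Now apply condition 3 of Theorem 1. ∎

Function extensionality does change the logic. The equation $(\bot\supset p)\equiv(\bot\supset q)$ follows from $(\xi)$. It fails the test for SCI under the assignment that makes an equation true only when its sides coincide.

The stronger logics are still non-Fregean. That assignment, with $p$ and $q$ true, shows that $\mathrm{SCI}^\xi$ does not prove $((p\supset q)\wedge(q\supset p))\supset(p\equiv q)$.

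### 4.3 Disjunction

The restriction to $\mathcal L$ in Theorem 1 is necessary.

**Fact 4.** TT proves $\neg(p\equiv(p\supset(\top\vee\top)))$, and SCI does not.

*Proof.* Transport along such an identity would give a surjection $e:p\to(p\to\top+\top)$. Let $g(x)$ be $e(x)(x)$ with the two injections exchanged. If $g=e(a)$, then $g(a)$ is fixed by the exchange, which is impossible.

On the other hand, SCI is sound for reading $\equiv$ as material equivalence. On that reading the formula is false when $p$ is true. ∎

The argument extracts a tag from a proof of a disjunction. A sort of propositions, such as that of the calculus of inductive constructions, does not allow this.

Let $\mathrm{TT}^{\mathrm{Prop}}$ extend MLTT by a type $\mathrm{Prop}:U$ whose elements are types in $U$. It contains $\mathbf 0$ and all identity types. It is closed under $\Pi$ over any type and under $\Sigma$ over propositions. It also has a connective $\vee$, with the two introduction rules and with elimination into Prop only. Interpret formulas by letting the variables range over Prop and reading $\equiv$ as $=_{\mathrm{Prop}}$.

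**Theorem 2.** On this reading, a formula of $\mathcal L^\vee$ is provable in $\mathrm{TT}^{\mathrm{Prop}}$ iff it is a theorem of ISCI.

*Proof.* Facts 1 and 2 carry over. In the intensional model, let $C$ be the set of codes whose first component is $\{\emptyset\}$, and interpret Prop by $\ulcorner\overline C,C,\emptyset\urcorner$. By Fact 3, $El(c)=\{\emptyset\}$ for all $c\in\overline C$. Our representation of functions and pairs now gives the closure properties of Prop.

Interpret $a\vee b$ by
$$\ulcorner\{\emptyset\},\ El^\circ(a)\cup El^\circ(b),\ L_\vee(\ell(a),\ell(b))\urcorner ,$$
and its introductions and elimination by $\emptyset$. These preserve actuality by reasoning by cases. The computation rules hold because $\emptyset$ is the only possible proof of a proposition. Lemma 2 extends to $\vee$ by (A4), and we conclude as in Theorem 1. ∎

## 5 Univalence and undecidability

Under UA, an equation has a proof exactly when its sides are equivalent types.

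### 5.1 Without disjunction

It is undecidable whether a two-counter machine, started in state $q_0$ with empty counters, reaches its final state $h$ with empty counters [17]. The state $h$ has no instruction. Following [14], we replace tests for zero by branching.

Let $S$ consist of the states and three new symbols $n,z_1,z_2$. Let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$. For $c=1,2$ take the rules
$$\begin{gathered}(h,0)\Leftarrow(h,0),\qquad (n,0)\Leftarrow(h,0),\qquad(n,e_c)\Leftarrow(n,0),\\ (z_c,0)\Leftarrow(h,0),\qquad(z_c,e_{3-c})\Leftarrow(z_c,0).\end{gathered}$$
If $q$ increments counter $c$ and moves to $q'$, add
$$(q,0)\Leftarrow(q',e_c),(n,0).$$
If $q$ decrements counter $c$ and moves to $q'$, or moves to $q''$ when that counter is empty, add
$$(q,e_c)\Leftarrow(q',0),\qquad(q,0)\Leftarrow(q'',0),(z_c,0).$$

A *translate* of a rule adds the same $w\in\mathbb Z^2$ to all its vectors. Let $D\subseteq S\times\mathbb Z^2$ be the least set that contains $(h,0)$ and is closed under all translates.

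Each rule has a premise with vector $0$. By induction, $D\subseteq S\times\mathbb N^2$, and only translates by $w\in\mathbb N^2$ are ever applied. For $w\in\mathbb N^2$ we always have $(n,w)\in D$, while $(z_c,w)\in D$ iff $w_c=0$. The remaining rules therefore run the machine backwards. So the machine accepts iff $(q_0,0)\in D$.

Take variables $x_1,x_2$, and $p_s$ for $s\in S$. Let $\psi^{(i,j)}$ be $\psi$ preceded by $i$ antecedents $x_1$ and $j$ antecedents $x_2$. Write $\alpha\lhd\beta$ for $\beta\equiv(\beta\wedge\alpha)$. To a rule $(s,u)\Leftarrow(s_1,u_1),\dots,(s_k,u_k)$ associate the equation
$$p_s^{u}\lhd(p_{s_1}^{u_1}\wedge\dots\wedge p_{s_k}^{u_k}).$$
Let $\mu$ be the formula saying that the conjunction of these equations implies $p_{q_0}\lhd p_h$.

**Lemma 3.** If $(q_0,0)\in D$, then $\mathrm{TT+UA}\vdash\mu$.

*Proof.* By associativity and commutativity of products, $\lhd$ is transitive, and $\alpha\lhd\gamma$ and $\beta\lhd\gamma$ imply $(\alpha\wedge\beta)\lhd\gamma$. By FE,
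$$(\alpha^u)^w\simeq\alpha^{u+w},\qquad(\alpha\wedge\beta)^w\simeq\alpha^w\wedge\beta^w .$$
Hence the equation of a rule implies the equations of its translates by $w\in\mathbb N^2$.

Assume the antecedent of $\mu$. Induction on $D$ gives $p_s^w\lhd p_h$ for each $(s,w)\in D$. The base case is the equation of the first rule. ∎

**Lemma 4.** There is a small category $\mathcal D$ with finite products, and objects $E_1,E_2$ and $R_I$ for $I\subseteq\mathbb Z^2$, such that:

1. $R_I\times R_J\cong R_{I\cup J}$;
2. the exponential $R_I^{E_c}$ exists and is isomorphic to $R_{I+e_c}$;
3. $R_I\cong R_J$ only if $I=J$.

*Proof.* Let $\mathcal K$ be the category with objects $w\in\mathbb Z^2$, in which an arrow $w\to w'$ is a pair of functions between integer intervals
$$(-\infty,w_c]\to(-\infty,w'_c]\qquad(c=1,2),$$
each fixing all but finitely many points. Distinct objects are not isomorphic. Indeed, a bijection that fixes every point up to $k$ restricts to a bijection $(k,w_c]\to(k,w'_c]$.

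Let $\mathcal E$ be a small category equivalent to that of the functors from $\mathcal K$ to countable sets. Put $P_w=\mathcal K(w,-)$ and $X_c(w)=(-\infty,w_c]$. An arrow out of $w+e_c$ is an arrow out of $w$ together with one further value. Thus $X_c\times P_w\cong P_{w+e_c}$.

Let $Y_I$ be the coproduct of countably infinitely many copies of each $P_w$ with $w\in I$. Then
$$Y_I+Y_J\cong Y_{I\cup J},\qquad X_c\times Y_I\cong Y_{I+e_c}.$$
The $P_w$ are connected and, by the Yoneda lemma, pairwise non-isomorphic. So the components of $Y_I$ determine $I$.

We now use the Dialectica construction [8]. The objects of $\mathcal D$ are pairs $(Z,Y)$ of objects of $\mathcal E$. An arrow $(Z,Y)\to(Z',Y')$ consists of $f:Z\to Z'$ and $g:Z\times Y'\to Y$. Its composite with $(f',g')$ is
$$\big(f'f,\ (z,y)\mapsto g(z,g'(fz,y))\big).$$
The terminal object is $(1,0)$, and binary products are $(Z\times Z',Y+Y')$.

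Arrows $(Z,Y')\times(X,0)\to(1,Y)$ and arrows $(Z,Y')\to(1,X\times Y)$ both amount to maps $Z\times X\times Y\to Y'$, naturally in $(Z,Y')$. Hence $(1,Y)^{(X,0)}\cong(1,X\times Y)$. Finally, the objects $(1,Y)$ span a full subcategory isomorphic to $\mathcal E^{op}$. Take $E_c=(X_c,0)$ and $R_I=(1,Y_I)$. ∎

We use Shulman's theorem [19] that type theory with univalent universes can be interpreted in every Grothendieck $(\infty,1)$-topos. Product and function types denote products and exponentials, and the universes classify the small objects.

**Theorem 3.** The set of $\phi\in\mathcal L$ with $\mathrm{TT+UA}\vdash\phi$ is undecidable. This holds already for implications from a conjunction of equations to an equation, with all sides built from variables by $\supset$ and $\wedge$.

*Proof.* By Lemma 3, it suffices to show that $\mu$ is unprovable when $(q_0,0)\notin D$. In $\mathcal D$, interpret $x_c$ by $E_c$ and $p_s$ by $R_{I_s}$, where
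$$I_s=\{w:(s,-w)\notin D\}.$$
Then $p_s^u$ denotes the object indexed by $I_s+u=\{w:(s,u-w)\notin D\}$. By Lemma 4, $R_J\cong R_J\times R_I$ iff $I\subseteq J$.

Closure of $D$ under the translates of a rule says that $I_s+u\subseteq\bigcup_i(I_{s_i}+u_i)$. So every equation in the antecedent of $\mu$ has isomorphic sides. The conclusion does not, since $0\in I_{q_0}\setminus I_h$.

The Yoneda embedding of $\mathcal D$ into its $(\infty,1)$-topos of presheaves is fully faithful and preserves products and exponentials. In the resulting model, the antecedent of $\mu$ has a global element and the conclusion has none. ∎

### 5.2 With disjunction: all consistent extensions

Further axioms, such as excluded middle for mere propositions, can exclude the model just used. With disjunction read as the sum type, we can give an argument that needs no model of the type theory.

Let EA be elementary arithmetic, with exponentiation and induction for bounded formulas. Gaifman and Dimitracopoulos [11] proved that every $\Sigma_1$ formula is equivalent in EA to a Diophantine one.

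Apply this to recursively inseparable, recursively enumerable sets $K_0,K_1$ of positive integers whose disjointness EA proves. For instance, take the indices of the machines that halt with output $0$ and with output $1$. After shifting the unknowns, we obtain polynomials $F,G,F',G'$, built from variables and $1$ by addition and multiplication, such that
$$\begin{aligned}e\in K_0&\iff F(e,x_1,\dots,x_n)=G(e,x_1,\dots,x_n)\text{ for some positive }\bar x,\\ e\in K_1&\iff F'(e,y_1,\dots,y_m)=G'(e,y_1,\dots,y_m)\text{ for some positive }\bar y.\end{aligned}$$
Moreover, EA proves that no positive $e$ satisfies both right-hand sides.

Write $Ps$ for $s\supset(\top\vee\top)$. A *sort* is a formula built from $\top,p_0,\dots,p_n$ by $\wedge$, $\vee$ and $P$. Reading $1,+,\cdot$ as $\top,\vee,\wedge$, we regard $F$ and $G$ as sorts in $p_0,\dots,p_n$. Put $Z=p_0\vee\dots\vee p_n$.

Let HOL be the classical many-sorted first-order theory, with nonempty sorts, whose axioms say:

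- $\top$ has exactly one element;
- $s\wedge t$ is the product of $s$ and $t$, through a pairing function;
- $s\vee t$ is their disjoint union, through two injections;
- membership between $s$ and $Ps$ satisfies extensionality and comprehension with parameters.

There is no axiom of infinity or choice. Let $\mathit{Fin}$ say that no relation is a bijection between $PPZ$ and $\top\vee PPZ$. Let $\mathit{Sol}$ say that some relation is a bijection between $F$ and $G$. For a set $\mathcal S$ of sorts, $\mathrm{HOL}_{\mathcal S}$ is the restriction of HOL to these sorts.

**Lemma 5.** There is a finite set $\mathcal S$ of sorts such that, for every $e\in K_1$, the theory
$$H_e=\mathrm{HOL}_{\mathcal S}+\mathit{Fin}+\mathit{Sol}+\text{“}p_0\text{ has exactly }e\text{ elements”}$$
is inconsistent.

*Proof.* Consider any model of $\mathrm{HOL}+\mathit{Fin}$. Call one of its sets *inductive* if it belongs to every family of the model that contains the empty set and is closed under adding one element.

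The sort $Z$ is inductive, by an argument of Whitehead and Russell [24]. Otherwise the equinumerosity classes of its inductive subsets would form a progression in $PPZ$. Shifting this progression would give a bijection contrary to $\mathit{Fin}$. Sums, products and power sets of inductive sets are inductive, by induction on those sets. Hence all sets of the model are inductive.

Take the sets of all sorts, modulo equinumerosity within the model, with disjoint union, product and power set as operations. This is a model of EA. The basic axioms are the usual laws of finite cardinals. For bounded induction, fix a bounded formula, its parameters, and a bound on the induction variable. All the numbers involved are then at most the size of a single sort $t$. So the formula can be expressed in HOL as a property of subsets of $t$, and comprehension and induction on these subsets apply.

Consequently every model of HOL satisfies the following sentence $\tau$:

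> If $\mathit{Fin}$ and $\mathit{Sol}$ hold, then there are no nonempty $Y_1,\dots,Y_m\subseteq Z$ such that $F'(p_0,\bar Y)$ and $G'(p_0,\bar Y)$ are equinumerous.

Here $F'(p_0,\bar Y)$ is the evident subset of the sort $F'(p_0,Z,\dots,Z)$, and likewise for $G'$. By the completeness theorem, HOL proves $\tau$. Let $\mathcal S$ contain the sorts occurring in one such proof, together with their constituent sorts. This set does not depend on $e$.

Suppose that $e\in K_1$ and that $H_e$ has a model. If $Z$ is externally finite, then $\mathit{Sol}$ gives a positive solution of $F=G$ with parameter $e$. So $e\in K_0$, which is impossible.

If $Z$ is externally infinite, choose finite subsets $Y_j$ whose sizes witness $e\in K_1$. Comprehension supplies every externally finite set of the available sorts. It thus supplies the $Y_j$ and a bijection between $F'(p_0,\bar Y)$ and $G'(p_0,\bar Y)$. This contradicts $\tau$. ∎

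Let $\underline k$ be the disjunction of $k$ copies of $\top$. Let $\delta_e$ be the conjunction of
$$p_0,\ \dots,\ p_n,\qquad p_0\equiv\underline e,\qquad F\equiv G,\qquad\neg(PPZ\equiv(\top\vee PPZ)),$$
and the equations
$$Pt\equiv(\top\vee r_t)\qquad\text{for }t=s\text{ and }t=Ps,\ s\in\mathcal S, \tag{$*$}$$
where the $r_t$ are new variables. The equations $(*)$ make classical reasoning about the sorts constructively valid.

**Lemma 6.** If $e\in K_1$, then $\mathrm{TT+UA}\vdash\neg\delta_e$.

*Proof.* Assume $\delta_e$ in type theory. We interpret $H_e$, reading each sort as its type. All these types are inhabited. By FE, $\top$ is contractible, so we may treat $\top+\top$ as the type of Booleans $0,1$.

*Quantifiers are decidable.* An equation $(*)$ gives an element $f_0:Pt$ such that $f=f_0$ is decidable for every $f$. Let $\oplus$ be pointwise addition modulo $2$. By FE, $f$ is constantly $0$ iff $f\oplus f_0=f_0$. Hence universal quantification over $t$ preserves decidability.

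*The axioms of $\mathrm{HOL}_{\mathcal S}$ hold.* Interpret $x\in f$ by $f(x)=1$. Interpret equality on $s$ by
$$x\approx y\ :=\ \textstyle\prod_{f:Ps}f(x)=f(y).$$
This is decidable by $(*)$ for $t=Ps$. Write first-order formulas using $\neg,\wedge,\forall$ only. All of them then denote decidable predicates, so classical logic and comprehension are valid.

Every decidable predicate respects $\approx$, which gives the equality axioms. Every function respects $\approx$ as well. On products, $\approx$ is componentwise, as one sees by changing one coordinate at a time. On sums, it separates the summands and restricts to $\approx$ on each, since predicates extend from a summand to the sum. On $Ps$ it is equivalent to identity, by evaluation and FE. This verifies the remaining axioms.

*The other hypotheses hold.* The equation $p_0\equiv\underline e$ gives the size of $p_0$. The equation $F\equiv G$ gives an equivalence $k$, and the relation $k(x)\approx y$ witnesses $\mathit{Sol}$.

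For $\mathit{Fin}$, put $W=PPZ$. Suppose that a decidable predicate $Q$ on $W$ has exactly one witness in the interpreted sense. Define $w:W$ by
$$y\in w\iff\forall w'\,(Q(w')\to y\in w').$$
Any witness of $Q$ equals $w$, by uniqueness and FE. So $\neg\neg Q(w)$, and therefore $Q(w)$. Unique witnesses in $\top+W$ are found in the same way, after first testing the left summand.

A relation that is a bijection in the interpreted sense thus yields mutually inverse functions between $W$ and $\top+W$. By UA these types are identical, contrary to $\delta_e$. Hence $\mathit{Fin}$ holds.

The refutation of $H_e$ given by Lemma 5 now translates into a term of type $\mathbf 0$. ∎

**Theorem 4.** Let $T$ be any consistent extension of TT + UA, with $\vee$ read as the sum type. Then $\{\phi\in\mathcal L^\vee:T\vdash\phi\}$ is undecidable.

*Proof.* If $e\in K_1$, then $T\vdash\neg\delta_e$ by Lemma 6.

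Let $e\in K_0$, with solution $\bar x$. Substitute $\underline e$ for $p_0$ and $\underline{x_i}$ for $p_i$. Every sort becomes provably equivalent to a finite type of the expected size. For $r_t$, substitute the finite type with one element fewer than $Pt$. By UA and the pigeonhole principle, this closed instance of $\delta_e$ is provable. Since $T$ is consistent, $T\nvdash\neg\delta_e$.

So $\{e:T\vdash\neg\delta_e\}$ separates $K_1$ from $K_0$. As $\delta_e$ is computable from $e$, the theorem follows. ∎

## 6 Final remarks

We have shown that, without disjunction, ISCI is exactly the logic of its proof interpretation in TT. The procedures that decide it therefore decide a fragment of type theory. The result depends on how identity of proof classes is understood. Function extensionality adds the scheme $(\xi)$ and nothing else, whereas univalence rules out every decision procedure.

Two questions remain open. Theorem 3 uses conjunction, and we do not know whether the logic of TT + UA is decidable in the language $\bot,\supset,\equiv$. Nor do we know whether the logic of TT is decidable when disjunction is the sum type. By Fact 4 it properly extends ISCI.

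## References

1. P. Aczel, On relating type theories and set theories, *TYPES 1998*, LNCS 1657, 1999.
2. W. Ackermann, *Solvable Cases of the Decision Problem*, North-Holland, 1954.
3. S. L. Bloom, R. Suszko, Investigations into the sentential calculus with identity, *Notre Dame J. Formal Logic* 13, 1972.
4. S. Boulier, P.-M. Pédrot, N. Tabareau, The next 700 syntactical models of type theory, *CPP 2017*.
5. S. Castellan, P. Clairambault, P. Dybjer, Undecidability of equality in the free locally cartesian closed category (extended version), arXiv:1504.03995.
6. S. Chlebowski, D. Leszczyńska-Jasion, An investigation into intuitionistic logic with identity, *Bull. Sect. Logic* 48, 2019.
7. D. de Jongh, The maximality of the intuitionistic predicate calculus with respect to Heyting's arithmetic (abstract), *J. Symbolic Logic* 35, 1970.
8. V. de Paiva, The Dialectica categories, *Contemporary Mathematics* 92, 1989.
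9. M. Escardó, Injective types in univalent mathematics, *Math. Structures Comput. Sci.* 31, 2021.
10. M. Fiore, R. Di Cosmo, V. Balat, Remarks on isomorphisms in typed lambda calculi with empty and sum types, *Ann. Pure Appl. Logic* 141, 2006.
11. H. Gaifman, C. Dimitracopoulos, Fragments of Peano's arithmetic and the MRDP theorem, in *Logic and Algorithmic*, Geneva, 1982.
12. D. Galmiche, M. Gawek, D. Méry, Beth semantics and labelled deduction for intuitionistic sentential calculus with identity, *FSCD 2021*.
13. R. Grayson, Heyting-valued models for intuitionistic set theory, in *Applications of Sheaves*, LNM 753, 1979.
14. P. Lincoln, J. Mitchell, A. Scedrov, N. Shankar, Decision problems for propositional linear logic, *Ann. Pure Appl. Logic* 56, 1992.
15. P. Łukowski, Intuitionistic sentential calculus with identity, *Bull. Sect. Logic* 19, 1990.
16. C. Marché, The word problem of ACD-ground theories is undecidable, *Int. J. Found. Comput. Sci.* 3, 1992.
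17. M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
18. P.-M. Pédrot, N. Tabareau, Failure is not an option: an exceptional type theory, *ESOP 2018*.
19. M. Shulman, All $(\infty,1)$-toposes have strict univalent universes, arXiv:1904.07004.
20. S. Soloviev, The category of finite sets and Cartesian closed categories, *J. Soviet Math.* 22, 1983.
21. T. Streicher, *Investigations into Intensional Type Theory*, habilitation thesis, Munich, 1993.
22. A. Tomczyk, D. Leszczyńska-Jasion, Decidability of intuitionistic sentential logic with identity via sequent calculus, arXiv:2204.06728.
23. The Univalent Foundations Program, *Homotopy Type Theory: Univalent Foundations of Mathematics*, 2013.
24. A. N. Whitehead, B. Russell, *Principia Mathematica*, vol. II, ∗124, Cambridge, 1912.
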